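\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{times}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Nrep}{N_{\mathrm{reporting}}}

\title{A short proof of localized epidemic detection\\ under overwhelming noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of telling an epidemic from independent random
illness, given one unreliable snapshot of a network. Meirom et al.\ (2014)
proposed counting \emph{hotspots}, reporting nodes whose nearest neighbors
all report. Their main theorem asserts that this test has exponentially
small errors. Its proof uses Janson's large deviation theorem for dependency
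graphs, a lemma on sums of random length, and an asymptotic case analysis.

We give an elementary proof that needs none of these and quotes no
concentration theorem. It uses two facts: switching on the reports in one
neighborhood creates few hotspots, and deleting reports creates none. The
theorem needs a correction, because the original proof relies on two
properties that do not follow from the printed hypotheses. We state these
as conditions and show that neither can be removed.
\end{abstract}

\section{Introduction}

Some nodes of a network report that they are sick. Is something spreading
along the edges, or did they fall ill independently? The question is hard
when most infected nodes stay silent and most reports are false alarms.

\citet{Meirom2014} answer it with a local test, the hotspot aggregator.
Their main result (Theorem~3 of that paper) says that the test errs with
probability exponentially small in the number of reports. A proof has three
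obstacles to overcome. Nearby hotspots are correlated. The number of
reports, which enters both the statistic and the threshold, is random. And
in an epidemic the reports themselves are dependent, since the number of
false reports is tied to the number of true ones.

This paper handles all three by viewing the statistic as the number of
members of a \emph{fixed} family of sets that lie inside the reporting set.
Such a count is monotone in the reporting set, and for independent reports
both of its tails follow from a single differentiation. The resulting proof
works at every network size and for all scalings of the parameters at once.

\section{Problem definition, related work and our contribution}

We first fix the model, then recall the theorem and its known proof, and
then say what we add.

\subsection{The Basic Model}

Let $G=(V,E)$ have $N$ nodes. We observe the set $R$ of reporting nodes, of
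size $\Nrep=|R|$. The parameters are $0<\alpha<1$, $0<q\le1$ and $f\ge0$,
and they may depend on $N$. Following \citet{Meirom2014}, put
\[
p=(f+1)q\alpha,\qquad p_{in}=q+(1-q)\frac{p-q\alpha}{1-q\alpha},
\]
and assume $p<1$. There are two scenarios.
\begin{itemize}
\item \emph{An epidemic}: A susceptible-infected process, started from
arbitrary seeds, has reached a set $S$ of $\alpha N$ nodes. Each node of $S$
independently joins the set $S_r$ of truly reporting nodes with probability
$q$. Then $\lfloor f|S_r|\rfloor$ further nodes, drawn uniformly without
replacement from $V\setminus S_r$, also report (all of them, if fewer
remain). Thus $|R|=\min\{N,\lfloor(f+1)|S_r|\rfloor\}$.
\item \emph{Uniform reporting}: The nodes join $R$ independently, each with
probability $p$.
\end{itemize}
The type I error $E_I$ is the probability of declaring an epidemic under
uniform reporting. The type II error $E_{II}$ is the probability, given $S$,
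of missing the epidemic.

\subsection{Prior Work}

The testing problem goes back to \citet{Milling2012,Milling2013}, whose
analysis rests on first passage percolation. \citet{Khim2017} study
permutation tests based on a related statistic, the number of edges between
infected nodes.

The closest work is \citet{Meirom2014}. In the notation of the next two
sections, their theorem assumes that $\Nrep=\Theta(N)$, that the interior
fraction $\gamma=\gamma(K)$ is nonzero with probability tending to one, and
that $K=\lceil\log(\gamma^{-1}(f+1))\rceil$. It concludes that with the
threshold \eqref{eq:T} both errors are $o(\exp(-c\Nrep))$, where $c$ depends
on the parameters. The proof replaces sums of random length by sums of fixed
length, applies Corollary~2.6 of \citet{Janson2004}, and examines the
resulting exponents in several asymptotic regimes. We know of no other
proof. There is a later journal article on the subject \citep{Meirom2018},
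whose full text we have not examined; all comparisons here are with the 2014
version.

One could exchange Janson's theorem for another general result, such as the
read-$k$ inequality of \citet{Gavinsky2015}. That would move the work into a
different citation and leave the dependence among the reports untreated. We
argue directly instead, with two known devices. The proof of our inequality
\eqref{eq:tail} is the size-bias argument of \citet{Ghosh2011}, in the form
given by \citet[Proposition~4.1]{Arratia2015}. Ordering nodes by random
labels is the usual way to compare uniform and binomial random subsets; see
\citet[Chapter~1]{JLR2000}.

\subsection{Our Contributions}

\begin{itemize}
\item Proof: We analyze the same test with the same threshold, using only
calculus and Markov's inequality. No dependency graph is colored, no sum has
random length, and no asymptotic regimes are distinguished.
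\item Statistical Performance: We obtain the stated decay rate. We also
recover the explicit exponents of the original proof up to an absolute
constant factor, including when $K$ and $f$ grow with $N$.
\item Correction: Read literally, the printed theorem is false. Its proof
takes for granted that the threshold lies above the null mean, and that each
neighborhood meets at most $K^2$ others. We assume the first property and a
much weaker form of the second. Section~\ref{sec:counter} shows that, for
fixed parameters, both of our conditions are necessary.
\end{itemize}

\section{The Algorithm: Hotspot Aggregator}

Fix an integer $1\le K<N$. Let $NN_i(K)$ be the set of the $K$ nodes nearest
to $i$, other than $i$ itself, with ties broken in advance. A reporting node
$i$ is a \emph{hotspot} if all of $NN_i(K)$ reports.

\begin{defn}
The \emph{environment} of $i$ is $L_i=\{i\}\cup NN_i(K)$. For $A\subseteq V$
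let
\[
h(A)=|\{i\in V: L_i\subseteq A\}|.
\]
\end{defn}

The number of hotspots is exactly $h(R)$. The algorithm declares an epidemic
if $h(R)>T$, and uniform reporting otherwise. Given a parameter
$0<\gamma\le1$, its threshold is
\begin{equation}\label{eq:T}
T=\frac{\Nrep}{2}\,(P_{in}+P),\qquad\text{where}\quad
P_{in}=\frac{\gamma p_{in}^K}{f+1},\quad P=p^K.
\end{equation}

\section{Main Results: Correctness \& Convergence}

The errors depend on how many environments lie inside the infection and on
how much the environments overlap. Families of sets are always counted with
multiplicity.

\begin{defn}
The \emph{interior fraction} of the infection is $\gamma(K)=h(S)/|S|$. The
\emph{overlap} of a family of nonempty sets is the largest number of members
that one member meets, itself included. We write $\Delta$ for the overlap of
$(L_i)_{i\in V}$. For fixed $K$, a sequence of networks is \emph{hub-free} if
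any $o(N)$ nodes meet only $o(N)$ environments.
\end{defn}

\begin{thm}\label{thm:main}
Assume that

a) $\gamma(K)\ge\gamma$;

b) $P_{in}>P$.

\noindent Then, on every graph, the hotspot aggregator with parameters $K$
and $T$ satisfies $E_I\le2\delta$ and $E_{II}\le4\delta$, where
\begin{equation}\label{eq:delta}
\delta=\exp\left(-pN\,\frac{(P_{in}-P)^2}{576\max\{\Delta,K^2\}\,P_{in}}\right).
\end{equation}
\end{thm}

The original choice $K=\lceil\log_b(\gamma^{-1}(f+1))\rceil$ satisfies (b)
for every base $1<b<p_{in}/p$, because it gives
$P/P_{in}\le(bp/p_{in})^K$. If $S$ is random and (a) holds with probability
tending to one, the unconditional type II error is at most
$4\delta+\Pr(\gamma(K)<\gamma)=4\delta+o(1)$. The asymptotic form of the
theorem is as follows.

\begin{cor}\label{cor:dense}
Assume (a) and (b). Let $K$ be fixed, and let $p$ and $P_{in}-P$ be bounded
away from zero, as they are when the parameters are fixed. If $\Delta$ is
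bounded, or more generally if the networks are hub-free, then both errors
are $o(\exp(-c\Nrep))$ for some constant $c>0$.
\end{cor}

For bounded $\Delta$, the case that the original argument addresses, this is
immediate: $\delta\le e^{-2cN}$ for some $c>0$, and $\Nrep\le N$. The
extension to hub-free networks is in the appendix.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Switching on one set.} Let $A\subseteq V$ contain each node
independently, with arbitrary probabilities. Take a family of nonempty sets
with overlap at most $D$, and let $X=X(A)$ count the members contained in
$A$. We claim that for $m\ge\E X$ and $0<\theta\le1$, and for either sign,
\begin{equation}\label{eq:tail}
\Pr\bigl(\pm(X-\E X)\ge\theta m\bigr)\le\exp\left(-\frac{\theta^2m}{4D}\right).
\end{equation}
Let $\varphi(\lambda)=\E e^{\lambda X}$. Conditioning on $B\subseteq A$ has
the same effect as replacing $A$ by $A\cup B$. So, summing over the members
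$B$,
\[
\varphi'(\lambda)=\E\,Xe^{\lambda X}
=\sum_B\Pr(B\subseteq A)\;\E\,e^{\lambda X(A\cup B)}.
\]
Adding $B$ can complete only members that meet $B$, so
$X(A\cup B)\le X(A)+D$. Hence $\varphi'/\varphi$ is at most
$e^{\lambda D}\E X$ for $\lambda\ge0$, and at least $e^{\lambda D}\E X$ for
$\lambda\le0$. Integrate from $0$ to $\lambda$ and use $e^x\le1+x+x^2$ for
$|x|\le1$:
\[
\ln\varphi(\lambda)\le\frac{e^{\lambda D}-1}{D}\,\E X
\le\lambda\,\E X+\lambda^2Dm\qquad(|\lambda|D\le1).
\]
Markov's inequality with $\lambda=\pm\theta/(2D)$ gives \eqref{eq:tail}. We
apply it to $h(A)$, with $D=\Delta$, and to $|A|$, which counts singletons,
with $D=1$.

\medskip
\emph{Notation.} Put $n=pN=(f+1)q|S|$ and $M=nP_{in}=\gamma|S|q\,p_{in}^K$,
and define $\varepsilon\in(0,1/4)$ by $P=(1-4\varepsilon)P_{in}$. Then
\[
M\le q|S|\le n,\qquad T=(1-2\varepsilon)M\,\frac{|R|}{n},\qquad
\delta=\exp\left(-\frac{\varepsilon^2M}{36\max\{\Delta,K^2\}}\right).
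\]

\emph{Type I error.} Under uniform reporting,
$\E h(R)=Np^{K+1}=(1-4\varepsilon)M$ and $\E|R|=n$. By \eqref{eq:tail} with
$\theta=\varepsilon$, and with $m=M$ and $m=n$ respectively, each of
\[
h(R)<(1-3\varepsilon)M,\qquad |R|>(1-\varepsilon)n
\]
fails with probability at most $\delta$. When both hold,
$T>(1-2\varepsilon)(1-\varepsilon)M>h(R)$.

\medskip
\emph{Type II error.} We find a set of independent reports inside $R$. Give
the nodes independent uniform labels $U_v\in[0,1]$, independent of $S_r$,
and draw the further reporting nodes from $V\setminus S_r$ in increasing
order of label. Put
\[
\eta=\frac{\varepsilon}{3K},\qquad
t=\frac{(1-2\eta)p-q\alpha}{1-q\alpha},\qquad
R'=S_r\cup\{v:U_v\le t\}.
\]
Nodes belong to $R'$ independently. Both $R$ and $R'$ consist of $S_r$ and an
initial segment of the same ordering, so $|R'|\le|R|$ implies
$R'\subseteq R$.

By \eqref{eq:tail} for $|S_r|$, with $\theta=\eta$ and $m=q|S|$,
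\[
(1-\eta)n<(f+1)|S_r|<(1+\eta)n
\]
except with probability $2\delta$. If $t\ge0$, then $\E|R'|=(1-2\eta)n$, so
\eqref{eq:tail} with $\theta=\eta$ and $m=n$ gives $|R'|<(1-\eta)n$ except
with probability $\delta$. The integer $|R'|$ is then at most
$\min\{N,\lfloor(f+1)|S_r|\rfloor\}=|R|$. If $t<0$, then $R'=S_r\subseteq R$
anyway. Thus, except with probability $3\delta$,
\begin{equation}\label{eq:good}
R'\subseteq R\qquad\text{and}\qquad
T\le(1-2\varepsilon)(1+\eta)M\le(1-\tfrac53\varepsilon)M.
\end{equation}

An infected node lies in $R'$ with probability at least $q$, and also at
least
\[
q+(1-q)t=p_{in}-2\eta p\,\frac{1-q}{1-q\alpha}\ge(1-2\eta)p_{in},
\]
since (b) forces $p<p_{in}$. By (a), at least $\gamma|S|$ environments lie in
$S$. Using the first bound for the center of each and the second for its
other $K$ nodes,
\[
\mu:=\E h(R')\ge\gamma|S|\,q\,(1-2\eta)^Kp_{in}^K\ge(1-\tfrac23\varepsilon)M.
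\]
In particular $\mu\ge5M/6$. So \eqref{eq:tail} with $\theta=\varepsilon$ and
$m=\mu$ gives $h(R')>(1-\varepsilon)\mu\ge(1-\frac53\varepsilon)M$ except
with probability $\delta$. Together with \eqref{eq:good}, this yields
$h(R)\ge h(R')>T$.
\end{proof}

\textbf{Comparison with the original exponents}. \citet{Meirom2014} assert
that each $NN_i(K)$ meets at most $K^2$ other such sets. Whenever this is
true, $\Delta\le3(K^2+1)$. Indeed, $L_j$ meets $L_i$ only if $NN_j(K)$ meets
$NN_i(K)$, or $i\in NN_j(K)$, or $j\in NN_i(K)$, and each alternative then
holds for at most $K^2+1$ nodes $j$. Their type II exponent is
$\Nrep(P_{in}-P)^2/(16(K^2+1)P_{in})$, and their type I exponent is at most
six times as large. With the random $\Nrep$ replaced by $pN$, both are
therefore at most an absolute constant times the exponent in
\eqref{eq:delta}.

\medskip
\textbf{Applying Theorem \ref{thm:main} and Corollary \ref{cor:dense}}.
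Connected networks with $\sum_v\deg(v)^s=O(N)$ for some $s>1$ are hub-free.
By H\"older's inequality, any $o(N)$ nodes have $o(N)$ neighbors. Hence only
$o(N)$ nodes lie within distance $K$ of them, and $L_i$ lies within distance
$K$ of $i$. This covers grids, trees of bounded degree, and connected
networks whose degrees obey a power law with exponent greater than two.

The theorem also covers overwhelming noise. Take a cycle with one seed,
$q=1$, a fixed $p<1/e$, and $\ln^2N\ll|S|\ll N$, so that the fraction of
false reports tends to one. Let $\gamma=1/2$ and
$K=\lceil\ln(2(f+1))\rceil=O(\ln N)$. Then (a) holds for large $N$, and
$P/P_{in}\le ep<1$, $pNP_{in}=|S|/2$ and $\Delta\le4K+1$. Both errors are
$\exp(-\Omega(|S|/\ln^2N))$ and tend to zero.

\section{Counterexamples}\label{sec:counter}

Each example below satisfies the hypotheses printed in \citet{Meirom2014}
and violates the conclusion.

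\medskip
\textbf{Condition (b) is needed}. Take a cycle with one seed,
$\alpha=q=1/2$ and $f=1$, so that $p=1/2$ and $p_{in}=2/3$. The set $S$ is an
arc, and $\gamma(K)\to1$ for fixed $K$. For any $\gamma\in[0.9,1]$ and any
base of at least two, the printed rule gives $K\in\{1,2\}$. Then $P\ge1/4$
and $P_{in}/P\le8/9$, so $E_I\ge1/144$ for every $N$, by Lemma~\ref{lem:gap}
in the appendix. That lemma shows more: with fixed parameters, exponential
decay fails on \emph{every} sequence of graphs unless (b) holds.

\medskip
\textbf{Hubs must be excluded}. Take a star, seeded at its center and at the
center's designated nearest neighbor. Let $\alpha=1/10$ and
$q=f=\gamma=K=1$. Then $\gamma(1)=1$ and $P_{in}=1/2>P=1/5$. Under uniform
reporting, those two nodes both report with probability $1/25$, and then
$h(R)=|R|>T$. Hence $E_I\ge1/25$ for every $N$. More generally,
Lemma~\ref{lem:hubs} shows that the hub-free networks are exactly those on
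which the errors decay exponentially for every fixed $\gamma$ allowed by (a)
and (b).

\medskip
\textbf{Growing parameters need a further condition}. When the parameters
vary with $N$, our bound, like the original bounds, tends to zero only if its
exponent diverges. Some such restriction is unavoidable. Take a cycle with
one seed, $|S|=\lceil\ln^2N\rceil$, $q=\gamma=1/2$, $p=1/10$ and
$K=\lceil\ln(2(f+1))\rceil\sim\ln N$. Conditions (a) and (b) hold for large
$N$. With the labels used above, let $R''=S_r\cup\{v:U_v\le1/5\}$. With
probability tending to one, $|R|<3N/20<|R''|$, and so $R\subseteq R''$. At
most $2|S|$ environments meet $S$, so
\[
\E h(R'')\le N5^{-K}+2|S|(3/5)^K\to0.
\]
Thus with high probability there are no hotspots, and $E_{II}\to1$.

\section{Conclusions}

The hotspot statistic counts the fixed environments that lie inside the
reporting set. One elementary inequality for such counts controls the
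statistic and its random threshold, and monotonicity removes the dependence
among the reports. This proves the main theorem of \citet{Meirom2014}, with
the corrections it requires, at every network size.

\appendix

\section{Appendix: Additional lemmas}

Nothing here is used in the proof of Theorem~\ref{thm:main}. We first extend
the decay rate to hub-free networks, and then prove that our two conditions
are necessary.

\begin{proof}[Proof of Corollary \ref{cor:dense} for hub-free networks]
Here $\varepsilon$ and $M/N$ are bounded away from zero, so we can fix $a>0$
with $aN\le\varepsilon M/4$. Call a node $d$-heavy if it lies in more than
$d$ environments. There are at most $(K+1)N/d$ such nodes. Hence, for some
constant $d$ and all large $N$, at most $aN$ environments contain a $d$-heavy
node. Otherwise, letting $d\to\infty$ along a subsequence would give $o(N)$
nodes meeting more than $aN$ environments.

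Discard these environments. The rest have overlap at most $(K+1)d$.
Discarding changes $h(A)-\E h(A)$ by at most $aN$, which is at most
$\varepsilon m/2$ for both $m=M$ and $m=\mu$. In the two places where the
proof of the theorem applies \eqref{eq:tail} to $h$, apply it instead to the
remaining environments, with the same $m$ and with $\theta=\varepsilon/2$.
The same inequalities for $h$ follow, each failing with probability at most
$\exp(-\varepsilon^2m/(16(K+1)d))$. The other applications of
\eqref{eq:tail} do not involve $\Delta$. So both errors are at most
$4e^{-2cN}$ for some $c>0$ and all large $N$.
\end{proof}

In the two lemmas below, reporting is uniform and $W=h(R)-T$. Thus
$E_I=\Pr(W>0)$ and $W\le N$.

\begin{lem}\label{lem:gap}
If $P_{in}\le P$, then on every graph
\[
E_I\ge\max\left\{\frac{p(P-P_{in})}{2},\ \frac{(p(1-p))^{K+1}}{2N}\right\}.
\]
\end{lem}

\begin{proof}
We have $\E W=pN(P-P_{in})/2\ge0$, and so
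\[
NE_I\ge\E\max\{W,0\}\ge\max\{\E W,\ \tfrac12\E|W|\}.
\]
Let $x_v$ be the indicator of $v\in R$. Fix a node $i$ and put
$Z=\prod_{v\in L_i}(x_v-p)$. The product of $Z$ with any monomial in the
$x_v$ that omits a node of $L_i$ has mean zero. Now $T$ is linear in the
$x_v$, $h(R)=\sum_j\prod_{v\in L_j}x_v$, and all environments have
$K+1\ge2$ nodes. Since $|Z|\le1$,
\[
\E|W|\ge\E\,WZ=|\{j:L_j=L_i\}|\,(p(1-p))^{K+1}\ge(p(1-p))^{K+1}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:hubs}
Fix $p$ and $K$, and suppose that the networks are not hub-free. There is
$\kappa>0$ such that, whenever $0<P_{in}-P\le\kappa$, we have
$E_I\ge e^{-o(N)}$ along a subsequence.
\end{lem}

Starting from any fixed parameters that satisfy (a) and (b), lowering
$\gamma$ preserves (a) and brings $P_{in}-P$ into this range.

\begin{proof}
Along a subsequence there are sets $A$ of $o(N)$ nodes that meet at least
$aN$ environments, for some constant $a>0$. Put $\kappa=ap^K(1-p)$.
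Conditionally on $A\subseteq R$, the mean of $h(R)$ is at least
$Np^{K+1}+\kappa N$, and the mean of $T$ is at most
$Np^{K+1}+\kappa N/2+|A|$. Since $W\le N$, it follows that
$\Pr(W>0\mid A\subseteq R)\ge\kappa/3$ for large $N$. Therefore
$E_I\ge p^{|A|}\kappa/3=e^{-o(N)}$.
\end{proof}

\end{document}
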